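# Fractal limit fronts in a multi-objective augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider FRONT-ALAMO, an augmented Lagrangian method in which a list of points shares one multiplier vector and one penalty parameter. Its limit points are known to be Pareto-stationary. We ask how much of the Pareto front they fill. For smooth problems with strongly convex objectives, convex constraints and a Slater-type condition, we prove that the lists converge in Hausdorff distance. We then bound the size of the limit in terms of the penalty growth factor $\rho$. With two objectives, the limit front has Hausdorff dimension at most $\log 3/\log\rho$, from any starting list, under conditions met by almost every strongly convex quadratic problem constrained by an underdetermined linear system. The bound requires a multiplier safeguard above the true multipliers, inner tolerances $O(\rho^{-k/2})$, and vertex solutions of the direction subproblem. For $\rho>3$, almost every point of the front is then missed. An explicit instance attains the bound for every $\rho>3$, with a suitable backtracking factor. Finally, we allow $N_k$ exploration sweeps at iteration $k$, with trial steps that vanish no faster than $\rho^{-k}$. The whole Pareto set is then recovered for every problem in the class if and only if $\sum_k N_k\rho^{-k}=\infty$.

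**2020 MSC:** 90C29, 90C30, 28A78

**Keywords:** Multi-objective optimization; Augmented Lagrangian method; Pareto front approximation; Penalty parameter; Hausdorff dimension

## 1. Introduction

A problem with several conflicting objectives usually has a continuum of optimal trade-offs, and a decision maker wants to see a good sample of them. Descent methods were first designed to find one solution (Fliege and Svaiter, 2000). Later versions evolve a list of nondominated points, either without derivatives (Custódio et al., 2011) or with them (Cocchi et al., 2020; Fliege and Vaz, 2016).

For convex constraints, Cocchi et al. (2021) proposed FRONT-ALAMO, a list-based extension of the augmented Lagrangian method of Cocchi and Lapucci (2020). All points in the list use the same multipliers and the same penalty parameter. At each iteration, every point launches line searches for subsets of the objectives, so exploration is never switched off. The authors prove that all limit points are feasible and Pareto-stationary.

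Later work on front descent established stationarity of entire lists and complexity bounds (Cristofari et al., 2025; Lapucci et al., 2024; Mansueto, 2025). These results do not identify which part of the front is reached. Lapucci and Mansueto (2023) pointed out that an unconstrained front method leaves holes because only extreme points are allowed to explore. FRONT-ALAMO has no such restriction. Guarantees of covering the front are available for other types of method, such as subdivision (Dellnitz et al., 2005) and curve tracing (Liu et al., 2026).

In this paper we ask whether exploration that never stops can fill the front when the multiplier is shared. The difficulty is that different Pareto points need different multipliers. We show that this makes the penalty parameter grow by its factor $\rho$ at every late iteration. Steps that cross an active constraint then have length $O(\rho^{-k})$, while a bi-objective list has only $O(3^k)$ points.

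For strongly convex objectives and convex constraints satisfying a Slater-type condition, our results are the following.

i) The lists converge in Hausdorff distance to a compact subset of the Pareto set (Proposition 4.3).

ii) Suppose that multipliers are unique and below the safeguard, that a transversality condition holds, and that the tolerances are $O(\rho^{-k/2})$. Then either finitely many multipliers serve the whole limit set, or its image has dimension at most $\log(2^m-1)/\log\rho$, apart from points that are optimal for fewer than all $m$ objectives (Proposition 4.6). For $m=2$ the bound is generic among quadratic problems with linear equality constraints (Corollary 4.8).

iii) For $m=2$ and a suitable backtracking factor, the bound is attained for each $\rho>3$, whereas for $\rho=2$ and $\rho=3$ the limit can contain an arc (Proposition 5.3). With the parameters that Cocchi et al. (2021) use for bound constraints, our instance has dimension exactly $\log3/\log10\approx0.477$.

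iv) With $N_k$ sweeps per iteration and trial steps vanishing no faster than $\rho^{-k}$, full recovery is guaranteed exactly when $\sum_kN_k\rho^{-k}$ diverges (Propositions 4.9 and 5.2). The multiplier and penalty rules are unchanged.

We are not aware of earlier results relating the size of a limit front to penalty growth. The behavior differs from the scalar case, where regularity and accurate subproblem solutions keep the penalty parameter bounded (Birgin and Martínez, 2014).

Section 2 collects the basic notions and Section 3 describes the algorithm. Section 4 contains the convergence analysis. In Section 5 we solve an instance explicitly to show that the results are sharp. Section 6 concludes.

## 2. Preliminaries

We study the problem

$$
\min_{x\in\mathbb R^n}\ F(x)=(f_1(x),\dots,f_m(x))^T\quad\text{s.t.}\quad g(x)\le0, \tag{1}
$$

where $m\ge2$ and $g:\mathbb R^n\to\mathbb R^p$. The feasible set is $\Omega$. An affine equality $h(x)=0$ is represented by the pair $h\le0$, $-h\le0$.

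Vector inequalities and the positive part $(\cdot)_+$ are componentwise. We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, $M=\{1,\dots,m\}$, and $W$ for the unit simplex of $\mathbb R^m$. A point $x$ *dominates* $y$ w.r.t. a map $H$ if $H(x)\le H(y)$ and $H(x)\ne H(y)$. The *Pareto set* $\mathcal P$ consists of the feasible points that no feasible point dominates w.r.t. $F$, and $F(\mathcal P)$ is the *Pareto front*.

The following assumption is in force throughout.

**Assumption 2.1.** The functions $f_j$ and $g_i$ are twice continuously differentiable. Each $f_j$ is strongly convex with modulus $\gamma>0$ and each $g_i$ is convex. At some feasible point, all non-affine $g_i$ are negative.

For $w\in W$, let $x(w)$ and $v(w)$ be the minimizer and the minimum of $w^TF$ over $\Omega$. By convexity, $\mathcal P=x(W)$. Adding the optimality conditions for two weights gives
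$$\gamma\|x(w)-x(w')\|\le\|J_F(x(w'))^T(w-w')\|,$$
so $x(\cdot)$ is Lipschitz. We set
$$\mathcal P_0=\{x(w)\mid w\in W,\ \min\nolimits_jw_j=0\}.$$
This compact set has at most two points when $m=2$.

We have $x=x(w)$ if and only if some $\ell\ge0$ satisfies

$$
J_F(x)^Tw+J_g(x)^T\ell=0,\qquad g(x)\le0,\qquad \ell^Tg(x)=0 \tag{2}
$$

(Rockafellar, 1970, Section 28). Moreover, on every bounded set there is a constant $C$ such that

$$
\operatorname{dist}(x,\Omega)\le C\|g(x)_+\|. \tag{3}
$$

Indeed, by Hoffman (1952), a move of length $O(\|g(x)_+\|)$ restores the affine constraints. By convexity, a move of the same order towards the point in Assumption 2.1 restores the others.

Next, we recall the descent tools. For a smooth $H:\mathbb R^n\to\mathbb R^m$ and a nonempty $I\subseteq M$, the steepest partial descent direction solves the linear program

$$
\theta^I(x)=\min_{t,d}\{t\mid \|d\|_\infty\le1,\ \nabla H_j(x)^Td\le t\ \ \forall j\in I\}. \tag{4}
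$$

We always take an optimal vertex, as the simplex method does. Let $Q_l$ be the closed set of vectors in $[-1,1]^n$ with at most $l$ coordinates different from $\pm1$. A vertex of (4) has $n+1$ independent active constraints, so its direction lies in $Q_{|I|-1}$.

Fix $\alpha_0>0$ and $\beta,\delta\in(0,1)$. The *Armijo search with trial step $a$* returns the largest $\alpha\in\{a,a\delta,a\delta^2,\dots\}$ such that
$$H_j(x+\alpha d)\le H_j(x)+\beta\alpha\nabla H_j(x)^Td\qquad\forall j\in I.$$
The procedure $\mathrm{MOSD}(H,x,\varepsilon)$ repeats such steps from $x$, with $I=M$ and $a=\alpha_0$, until $\theta^M\ge-\varepsilon$. It never increases a component of $H$.

Finally, we need three facts on the Hausdorff dimension $\dim_H$ (Falconer, 2003, Chapters 2 and 4). Here $B,r>1$ and $c>0$.

- Lipschitz maps do not increase the dimension, and the dimension of a countable union is the supremum of the dimensions.
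- A set covered, for all large $k$, by $O(B^k)$ sets of diameter $O(r^{-k})$ has dimension at most $\log B/\log r$.
- A set has dimension at least $\log B/\log r$ if it carries a probability measure giving mass $O(B^{-k})$ to every set of diameter less than $cr^{-k}$.

## 3. The algorithm

Given $\tau_k>0$ and $\mu^k\ge0$, define

$$
\lambda^k(x)=(\mu^k+\tau_kg(x))_+,\qquad
P_k(x)=\frac{\|\lambda^k(x)\|^2-\|\mu^k\|^2}{2\tau_k},\qquad
L_k=F+P_ke .
$$

The map $L_k$ differs from the augmented Lagrangian of Cocchi et al. (2021) by a constant, which affects no step of the method. We denote its components by $L_{k,j}$, and the value of (4) for $H=L_k$ by $\theta_k^I$. The function $P_k$ is convex, and

$$
\nabla P_k=J_g^T\lambda^k,\qquad P_k\le0\ \text{ on }\Omega,\qquad
P_k\ge\frac{\tau_k}{2}\|g_+\|^2-\frac{\|\mu^k\|^2}{2\tau_k}. \tag{5}
$$

**Algorithm 1: FRONT-ALAMO with $N_k$ sweeps.**

*Input:* a finite nonempty list $X^0\subset\Omega$; $\tau_0,\bar\mu>0$; $\rho>1$; $\sigma\in(0,1)$; positive tolerances $\varepsilon_k\downarrow0$; integers $N_k\ge1$; trial steps $a_k\in(0,\alpha_0]$. Set $\mu^0=0$ and choose any $V^0\in\mathbb R^p$.

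For $k=0,1,\dots$:

1. Let $Y$ be the nondominated subset of $X^k$ w.r.t. $L_k$.
2. Perform the following *sweep* $N_k$ times.
   - For each $x\in Y$ and each nonempty $I\subseteq M$ with $\theta_k^I(x)<0$, compute $d$ from (4) and $\alpha$ by the Armijo search with trial step $a_k$. Call $\mathrm{MOSD}(L_k,x+\alpha d,\varepsilon_k)$ the *child* of $x$ for $I$.
   - If $\theta_k^M(x)=0$, let $x$ be its own child for $M$.
   - Replace $Y$ by the nondominated subset of all children w.r.t. $L_k$.
3. Set $X^{k+1}=Y$ and, for $i=1,\dots,p$,
$$
V_i^{k+1}=\min\Big\{\min_{x\in X^{k+1}}(-g_i(x)),\ \frac{\mu_i^k}{\tau_k}\Big\},\qquad
\mu_i^{k+1}=\min\Big\{\bar\mu,\ \max_{x\in X^{k+1}}\lambda_i^k(x)\Big\}.
$$
4. Set $\tau_{k+1}=\rho\tau_k$ if $\|V^{k+1}\|>\sigma\|V^k\|$, or if
$$
g_i(x)<0<\lambda_i^k(x)\quad\text{for some }x\in X^{k+1}\text{ and some }i. \tag{6}
$$
Otherwise set $\tau_{k+1}=\tau_k$.

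Each call to MOSD terminates when $F$ has bounded level sets (Cocchi et al., 2021, Proposition 4.1), which strong convexity ensures.

**Remark 3.1.** The choice $N_k=1$, $a_k=\alpha_0$ gives Algorithm 3 of Cocchi et al. (2021) with $\mu^0=0$, and we reserve the name FRONT-ALAMO for it. Their formulation filters parents and children together. The result is the same, since a parent either is its own child or is dominated by its child for $M$.

**Remark 3.2.** Suppose $x$ belongs to $X^k$ or is a child generated at iteration $k$. Then every later list of that iteration contains some $y$ with $L_k(y)\le L_k(x)$.

## 4. Convergence analysis

We first show that the lists have a limit, then bound its dimension, and finally give a condition for it to equal $\mathcal P$. The letters $C$ and $c$ denote positive constants that may depend on the run, but not on $k$ or on the point considered.

### 4.1. Existence of the limit set

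**Lemma 4.1.** *If $x$ belongs to $X^k$ or is a child generated at iteration $k$, then*
$$\|x\|\le C,\qquad \tau_k\|g(x)_+\|\le C,\qquad\|\lambda^k(x)\|\le C,\qquad|P_k(x)|\le C/\tau_k.$$
*Moreover, each such child has a weight $w\in W$ satisfying*

$$
\|J_F(x)^Tw+J_g(x)^T\lambda^k(x)\|\le\varepsilon_k,\qquad
w^TF(x)\le v(w)+C(\varepsilon_k^2+1/\tau_k). \tag{7}
$$

**Proof.** Let $x$ be a child. The minimax theorem gives $\theta_k^M(x)=-\min_{w\in W}\|\nabla(w^TL_k)(x)\|_1$, and the first inequality in (7) follows. By strong convexity and (5),
$$w^TL_k(x)\le\min_{\mathbb R^n}w^TL_k+\frac{\varepsilon_k^2}{2\gamma}\le v(w)+\frac{\varepsilon_k^2}{2\gamma}.$$
Since $P_k\ge-C/\tau_k$, we obtain the second inequality in (7), and hence $\|x\|\le C$.

Let $\pi$ be the projection of $x$ onto $\Omega$. Convexity gives $w^TL_k(x)\le w^TL_k(\pi)+\varepsilon_k\|x-\pi\|$, so $P_k(x)\le C\|x-\pi\|$. By (3) and (5),
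$$\tfrac12\tau_k\|g(x)_+\|^2\le C\|g(x)_+\|+C/\tau_k.$$
Thus $\tau_k\|g(x)_+\|\le C$. This bound extends to $X^k$, because $X^0\subset\Omega$ and $\tau_k\le\rho\tau_{k-1}$. The bounds on $\lambda^k$ and $P_k$ follow from their definitions. □

The function used to compare points changes between iterations. The next lemma shows that the total change along the lists is finite.

**Lemma 4.2.** *Let $\Delta_k=\max_{x\in X^{k+1}}|P_{k+1}(x)-P_k(x)|$. Then $\sum_k\Delta_k$ and $\sum_k\|V^k\|$ are finite. If $\{\tau_k\}$ is bounded, then $\{\mu^k\}$ converges.*

**Proof.** By Lemma 4.1, both $\Delta_k$ and $\|V^{k+1}\|$ are at most $C/\tau_k$. Since $\mu_i^{k+1}=\min\{\bar\mu,\mu_i^k-\tau_kV_i^{k+1}\}$ and $\mu_i^k\le\bar\mu$, we also have
$$\|\mu^{k+1}-\mu^k\|\le\tau_k\|V^{k+1}\|.$$
If $\tau_{k+1}=\tau_k$, then $\|V^{k+1}\|\le\sigma\|V^k\|$ and
$$\Delta_k\le C\|\mu^{k+1}-\mu^k\|/\tau_k\le C\|V^{k+1}\|.$$
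So the iterations sharing one value $\tau$ of the penalty parameter contribute at most $C/\tau$ to each sum. These values form a geometric progression, and both sums are finite. The last claim follows from the first display. □

To treat bounded and unbounded penalties together, set $(D,P_\infty)=(\Omega,0)$ if $\tau_k\to\infty$, and $(D,P_\infty)=(\mathbb R^n,\lim_kP_k)$ otherwise. In both cases,

$$
\max_{x\in X^{k+1}}|P_k(x)-P_\infty(x)|\to0,\qquad
\limsup_kP_k(x)\le P_\infty(x)\quad\forall x\in D. \tag{8}
$$

Let $L_\infty=F+P_\infty e$, and let $x_\infty(w)$ be the unique minimizer of $w^TL_\infty$ over $D$.

**Proposition 4.3.** *The following statements hold for Algorithm 1.*

*(a) Let $x^k\in X^{k+1}$ have weight $w^k$. Every limit point $(\bar x,w,\ell)$ of $(x^k,w^k,\lambda^k(x^k))$ satisfies (2), and $\bar x=x(w)=x_\infty(w)$.*

*(b) If $y^k\in X^{k+1}$ and $\limsup_kL_k(y^k)\le L_\infty(x_\infty(w))$ componentwise, then $y^k\to x_\infty(w)$.*

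*(c) The lists $X^k$ converge in Hausdorff distance to a compact set $X^\infty\subseteq\mathcal P$.*

**Proof.** (a) The first condition in (2) follows from (7), and feasibility from $g_i(x^k)\le-V_i^{k+1}\to0$. For complementarity we argue as in Cocchi et al. (2021, Lemma 4.3). If $g_i(\bar x)<0$, then eventually $\lambda_i^k(x^k)=0$ along the subsequence, either because $\tau_k\to\infty$ or because (6) eventually fails. Hence $\bar x=x(w)$.

If $\tau_k\to\infty$, then $x_\infty(w)=x(w)$ by definition. Otherwise $J_g(\bar x)^T\ell=\nabla P_\infty(\bar x)$, so $\bar x$ minimizes $w^TL_\infty$.

(b) Any limit point $\bar y$ is feasible by (a), and satisfies $L_\infty(\bar y)\le L_\infty(x_\infty(w))$ by (8). Uniqueness of the minimizer gives $\bar y=x_\infty(w)$.

(c) Let $X^\infty$ be the compact set of all limit points of sequences $x^k\in X^{k+1}$. By (a), $X^\infty\subseteq\mathcal P$. By boundedness, $\max_{x\in X^k}\operatorname{dist}(x,X^\infty)\to0$.

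Conversely, let $x^k\to\bar x=x_\infty(w)$ along a subsequence. Given a large $l$, let $k$ be the last index of the subsequence with $k\le l$. Remark 3.2 provides $y^l\in X^{l+1}$ with
$$L_l(y^l)\le L_k(x^k)+e\sum_{i\ge k}\Delta_i.$$
The right-hand side tends to $L_\infty(\bar x)$, so $y^l\to\bar x$ by (b). Thus $\operatorname{dist}(\bar x,X^l)\to0$, uniformly over $X^\infty$ by compactness. □

### 4.2. Dimension of the limit set

We need two more assumptions. The *reduced form* of $\ell\in\mathbb R^p$ is obtained by replacing the two entries of each equality pair by their difference.

**Assumption 4.1.** At each $x\in\mathcal P$, all solutions $(w,\ell)$ of (2) have the same reduced multiplier $\Lambda(x)$, and $\|\Lambda(x)\|_\infty<\bar\mu$.

A constraint is *binding* at $x\in\mathcal P$ if it belongs to an equality pair or has a positive multiplier. A direction $d$ is *blocked for $I$ at $x$* if $\nabla g_i(x)^Td>0$ for some binding constraint $i$, or $\nabla f_j(x)^Td>0$ for some $j\in I$.

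**Assumption 4.2 (transversality).** One of the following holds.

(T) For every $x\in\mathcal P$ and every nonempty $I\subsetneq M$, all directions in $Q_{|I|-1}$ are blocked for $I$ at $x$.

(B) We have $m=2$, and the constraints are the bounds of a possibly unbounded box with nonempty interior. At every $x\in\mathcal P$ there are binding bounds $i,i'$ with
$$\nabla g_i^T(\nabla f_1(x)-\nabla f_2(x))<0<\nabla g_{i'}^T(\nabla f_1(x)-\nabla f_2(x)).$$

Condition (B) says that each objective presses harder than the other on some bound. Condition (T) holds for any objectives if the constraints include a system $Ax=b$ with $\ker A\cap Q_{m-2}=\emptyset$. This is true for almost every $A$ with between $m-1$ and $n$ rows, since $Q_{m-2}$ omits the origin and lies in finitely many subspaces of dimension $m-1$.

By Lemma 4.1 and Proposition 4.3(a), Assumption 4.1 implies that the reduced form of $\lambda^k(x^k)$ tends to $\Lambda(\bar x)$ whenever $x^k\in X^{k+1}$ tends to $\bar x$ along a subsequence. By Proposition 4.3(c), the maximum and minimum of each reduced component over $X^{k+1}$ therefore converge to those of $\Lambda$ over $X^\infty$, and the latter are attained. In particular, for an inequality $i$ outside the equality pairs,

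$$
\mu_i^k\to\mu_i^*:=\max_{x\in X^\infty}\Lambda_i(x). \tag{9}
$$

We can now show what sharing the multiplier does to the penalty parameter.

**Lemma 4.4.** *Let Assumption 4.1 hold. If $\Lambda(X^\infty)$ is infinite, then $\tau_{k+1}=\rho\tau_k$ for all large $k$.*

**Proof.** Some component of $\Lambda$ takes infinitely many values on $X^\infty$. We distinguish two cases.

(a) *The component belongs to an inequality $i$.* Choose $\bar x\in X^\infty$ with $0<\Lambda_i(\bar x)<\mu_i^*$, and $x^k\in X^{k+1}$ with $x^k\to\bar x$. By (9), for all large $k$,
$$0<\mu_i^k+\tau_kg_i(x^k)<\mu_i^k.$$
Hence (6) holds.

(b) *The component belongs to a pair, say $g_1=h$ and $g_2=-h$.* With $t=\tau_kh(x)$, the corresponding component of the reduced form of $\lambda^k(x)$ is
$$\nu=(\mu_1^k+t)_+-(\mu_2^k-t)_+ .$$
For large $k$, we have $|\nu|<\bar\mu$ on $X^{k+1}$, and the oscillation of $\nu$ over $X^{k+1}$ is bounded away from zero. As $\nu$ is 2-Lipschitz in $t$, it follows that $\max t-\min t\ge c$ over $X^{k+1}$. Step 3 then gives
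$$\mu_1^{k+1}+\mu_2^{k+1}\ge\min\{\bar\mu,\ \mu_1^k+\mu_2^k+c\},$$
so eventually $\mu_1^k+\mu_2^k\ge\bar\mu$.

Take $x\in X^{k+1}$ with $t\ne0$. By symmetry we may suppose $t>0$, so $g_2(x)<0$. If $\lambda_2^k(x)=0$, then $t\ge\mu_2^k$ and $\nu\ge\mu_1^k+\mu_2^k\ge\bar\mu$, a contradiction. Hence (6) holds. □

**Lemma 4.5.** *Let $N_k=1$ for all $k$, let Assumptions 4.1 and 4.2 hold, and let $\tau_{k+1}=\rho\tau_k$ for all large $k$. Then every step $\alpha$ computed at iteration $k$ for a proper subset $I$ satisfies $\alpha\le C/\tau_k$.*

**Proof.** Suppose not. Along a subsequence there are a fixed $I\subsetneq M$, points $x^k\in X^k$, directions $d^k$ and steps $t_k/\tau_k$ such that
$$x^k\to\bar x\in X^\infty,\qquad d^k\to d\in Q_{|I|-1},\qquad t_k\to\infty.$$

We first show that $d$ is not blocked. The step does not increase $L_{k,j}$ for $j\in I$. Using (5), Lemma 4.1 and the convexity of $f_j$ and $g_i$, we obtain for every $j\in I$ and every $i$

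$$
t_k\nabla f_j(x^k)^Td^k+\tfrac12\big(\tau_kg_i(x^k)+t_k\nabla g_i(x^k)^Td^k\big)_+^2\le C. \tag{10}
$$

This excludes $\nabla f_j(\bar x)^Td>0$.

If $i$ is binding at $\bar x$, then $\tau_kg_i(x^k)$ is bounded below. For an equality this follows from Lemma 4.1. For an inequality it follows from $\lambda_i^{k-1}(x^k)>0$, which holds for large $k$. If $\nabla g_i(\bar x)^Td>0$, the left-hand side of (10) would thus grow like $t_k^2$. Hence $d$ is not blocked for $I$ at $\bar x$, which contradicts (T).

Now assume (B). By symmetry let $I=\{1\}$. Then $d^k\in\{\pm1\}^n$ minimizes $\nabla L_{k,1}(x^k)^Td$ over the cube. Since $d$ is not blocked, $\nabla g_i^Td=-1$ for all binding $i$. Let $w$ satisfy (2) at $\bar x$. If $w_2=0$, then $\nabla f_1(\bar x)^Td=\sum_i\Lambda_i(\bar x)>0$, which we have excluded. So $w_2>0$.

Take the first bound $i$ in (B). By (9),
$$\lambda_i^k(x^k)=\big(\mu_i^k+\rho(\lambda_i^{k-1}(x^k)-\mu_i^{k-1})\big)_+\to\big(\mu_i^*-\rho(\mu_i^*-\Lambda_i(\bar x))\big)_+\le\Lambda_i(\bar x).$$
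The other bounds contribute nonpositively to $\nabla g_i^T\nabla L_{k,1}$, and the opposite bound is inactive at $\bar x$. Therefore, by (2),
$$\limsup_k\nabla g_i^T\nabla L_{k,1}(x^k)\le\nabla g_i^T\nabla f_1(\bar x)+\Lambda_i(\bar x)=w_2\nabla g_i^T(\nabla f_1(\bar x)-\nabla f_2(\bar x))<0.$$
Hence $\nabla g_i^Td^k=1$ for large $k$, a contradiction. □

We are ready for the main result.

**Proposition 4.6.** *Let $\{X^k\}$ be generated by FRONT-ALAMO under Assumptions 2.1, 4.1 and 4.2. Suppose that $\varepsilon_k^2=O(r^{-k})$ for some $r\in(1,\rho]$. Then either $\Lambda(X^\infty)$ is finite, or*
$$\dim_HF(X^\infty\setminus\mathcal P_0)\le\frac{\log(2^m-1)}{\log r}.$$

**Proof.** Suppose $\Lambda(X^\infty)$ is infinite. Lemmas 4.4 and 4.5 apply, and $\tau_k\ge c\rho^k$. We claim that every child $z$ of a point $x\in X^k$ satisfies

$$
F(z)\le F(x)+C\rho^{-k}e. \tag{11}
$$

For $I=M$ we have $L_k(z)\le L_k(x)$. For a proper subset $I$, pick $i\in I$. The step does not increase $L_{k,i}$, and it changes each difference $L_{k,j}-L_{k,i}=f_j-f_i$ by at most $C\alpha\le C/\tau_k$. So in both cases $L_k(z)\le L_k(x)+Ce/\tau_k$. The bound on $|P_k|$ in Lemma 4.1 gives (11).

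Now sum (11) along lines of descent. Since $X^{k+1}$ is finite, for each $\bar x\in X^\infty$ there is $x\in X^{k+1}$ with
$$F(\bar x)\le y_x:=F(x)+C\rho^{-k}e.$$
Let $w$ be the weight of $x$. By (7) and the feasibility of $\bar x$,

$$
v(w)\le w^TF(\bar x)\le w^Ty_x\le v(w)+Cr^{-k}. \tag{12}
$$

Let $E$ be a compact subset of $X^\infty\setminus\mathcal P_0$. The continuous function
$$(w,\bar x)\mapsto w^TF(\bar x)-v(w)+\min\nolimits_jw_j$$
is positive on $W\times E$, so it is at least $2\eta$ there for some $\eta>0$. For $\bar x\in E$ and $k$ large, (12) forces $\min_jw_j\ge\eta$. Since $y_x-F(\bar x)\ge0$, it then gives
$$\|y_x-F(\bar x)\|_\infty\le Cr^{-k}/\eta.$$

Each point has at most $2^m-1$ children, so $|X^{k+1}|\le(2^m-1)^{k+1}|X^0|$. Thus $F(E)$ is covered by that many cubes of side $O(r^{-k})$, and it satisfies the stated bound. Finally, $X^\infty\setminus\mathcal P_0$ is a countable union of compact sets. □

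**Corollary 4.7.** *Let the hypotheses of Proposition 4.6 hold.*

*(a) If $m=2$ and every level set of $\Lambda$ is at most countable, then $\dim_HF(X^\infty)\le\log3/\log r$.*

*(b) If $r>3$ and every level set of $\Lambda$ has zero $(m-1)$-dimensional Hausdorff measure, then so does $F(X^\infty)$.*

**Proof.** If $\Lambda(X^\infty)$ is finite, then $X^\infty$ lies in finitely many level sets and both claims follow. Otherwise apply Proposition 4.6. Here $\dim_HF(\mathcal P_0)\le m-2$, because $x(\cdot)$ is Lipschitz, and $2^m-1\le3^{m-1}$. □

For linear equality constraints, the hypotheses are easy to check.

**Corollary 4.8.** *Let $m=2$, let $f_1,f_2$ be real-analytic and strongly convex, and let the constraints be $Ax=b$, with $A$ of full row rank. Suppose that:*

*(a) $Ad\ne0$ for all $d\in\{\pm1\}^n$;*

*(b) the problems $\min_\Omega f_1$ and $\min_\Omega f_2$ have different solutions and different multipliers.*

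*If $\bar\mu>\max_{\mathcal P}\|\Lambda\|_\infty$ and $\varepsilon_k=O(\rho^{-k/2})$, then FRONT-ALAMO satisfies, from every starting list,*
$$\dim_HF(X^\infty)\le\frac{\log3}{\log\rho}.$$
*In particular, for $\rho>3$ the limit front has zero length, although the Pareto front is an arc.*

**Proof.** The system $(1-t)\nabla f_1(x)+t\nabla f_2(x)+A^T\nu=0$, $Ax=b$ has a nonsingular Jacobian in $(x,\nu)$. Its unique solution $(x_t,\nu_t)$ is therefore analytic on $[0,1]$.

If $x_t=x_{t'}$ with $t\ne t'$, then both gradients at that point lie in the range of $A^T$. The point would minimize both objectives over $\Omega$, contrary to (b). So $\Lambda(x_t)=\nu_t$ is well defined. Its level sets are finite, since $\nu_0\ne\nu_1$. Condition (a) gives (T), and Corollary 4.7(a) applies with $r=\rho$. □

**Remark 4.1.** Conditions (a) and (b) hold for almost every strongly convex quadratic problem with between $1$ and $n-1$ equations. We have already seen this for (a). For (b), fix all data except the linear term of $f_2$. The map from this term to $(x_1,\nu_1)$ is an affine bijection onto the product of $\Omega$ and the multiplier space. Hence (b) fails only on two proper affine subspaces.

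**Remark 4.2.** A simple instance of (B) is $f_j(x)=\frac12\|x-c^j\|^2$ on $x\ge0$, with $c^1=(1,-2,-1)$ and $c^2=(2,-1,-2)$. The Pareto points are $(1+t,0,0)$ for $t\in[0,1]$, with multipliers $(0,2-t,1+t)$. For bound constraints, Cocchi et al. (2021) use $\rho=10$ and $\bar\mu=10^4$. With these values and $\varepsilon_k=O(10^{-k/2})$, the limit front has dimension below $0.478$ from every starting list.

### 4.3. Recovery of the whole Pareto set

Short steps can be compensated by taking more of them. The proof below tracks the scalarization of Pascoletti and Serafini (1984) along $e$. It selects nearly active objectives as in the minimax descent method of Demyanov and Malozemov (1974). The algorithm does not need to know this selection, because it tries every subset.

**Proposition 4.9.** *Let Assumption 2.1 hold. Suppose that*

$$
a_k\to0,\qquad\inf_k\rho^ka_k>0, \tag{13}
$$

*and that $\sum_kN_k\rho^{-k}=\infty$. Then Algorithm 1 gives $X^\infty=\mathcal P$.*

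**Proof.** Fix $w\in W$ and $\eta>0$. Set $x^*=x_\infty(w)$ and
$$\phi_{k,j}(x)=L_{k,j}(x)-L_{\infty,j}(x^*),\qquad\phi_k=\max_j\phi_{k,j}.$$
By Remark 3.2, neither filtering nor a sweep increases the minimum of $\phi_k$ over the list. We claim that, for large $k$, a sweep lowers this minimum by at least $c\rho^{-k}$ whenever it is at least $\eta$.

Let $x$ attain the minimum, and let
$$I=\{j\mid\phi_{k,j}(x)\ge\phi_k(x)-\eta/2\}.$$
By (8), $\phi_k(x^*)\le\eta/4$ for large $k$. Convexity then gives $\nabla L_{k,j}(x)^T(x^*-x)\le-\eta/4$ for all $j\in I$. Since the lists are bounded, $\theta_k^I(x)\le-c$.

On bounded sets, $\nabla L_{k,j}$ is Lipschitz with constant $C\tau_k\le C\rho^k$. The Armijo step for $I$ therefore satisfies
$$\alpha\ge\min\Big\{a_k,\ \frac{2\delta(1-\beta)|\theta_k^I(x)|}{C\rho^k}\Big\}\ge c\rho^{-k}.$$
Consequently $\phi_{k,j}(x+\alpha d)\le\phi_k(x)-c\rho^{-k}$ for $j\in I$.

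Now let $j\notin I$, and let $i$ attain the maximum in $\phi_k(x)$. The difference $\phi_{k,j}-\phi_{k,i}$ is less than $-\eta/2$ at $x$. It equals $f_j-f_i$ plus a constant, so the step changes it by at most $Ca_k$. For large $k$ it therefore remains negative. Hence $\phi_k(x+\alpha d)\le\phi_k(x)-c\rho^{-k}$. MOSD and filtering preserve this gain, which proves the claim.

With $\varphi_k=\min_{X^{k+1}}\phi_k$, we obtain for large $k$
$$\varphi_k\le\max\{\eta,\ \varphi_{k-1}+\Delta_{k-1}-cN_k\rho^{-k}\}.$$
Since $\sum_k\Delta_k<\infty$ and $\sum_kN_k\rho^{-k}=\infty$, we have $\varphi_k\le\eta$ infinitely often. After any such index $k$, all terms are at most $\eta+\sum_{i\ge k}\Delta_i$. As $\eta$ is arbitrary, $\limsup_k\varphi_k\le0$. Proposition 4.3(b) gives $x^*\in X^\infty$.

It remains to check that $x^*=x(w)$, which is clear if $\tau_k\to\infty$. Otherwise, Proposition 4.3(a) shows that $x^*$ is feasible and complementary to $\ell=\lim_k\lambda^k(x^*)$. Together with $\nabla(w^TL_\infty)(x^*)=0$, this is (2). □

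**Remark 4.3.** The condition $a_k\to0$ cannot be dropped. Take $F(x)=(x^2,(x-1)^2)$, $g(x)=x-2$, $X^0=\{0\}$, $a_k=1$ and $\beta\le1/2$. Then $X^k=\{0,1\}$ for all $k\ge1$, whatever the numbers $N_k$.

## 5. An explicitly solvable instance

In this section we show that the results of Section 4 are sharp. Write $x=(s,u)$ and consider

$$
f_1=\tfrac12(s+1)^2+q,\qquad f_2=\tfrac12(s-1)^2+q,\qquad
q=\tfrac12u^2+\big(3+\tfrac s2\big)u,\qquad g=-u, \tag{14}
$$

with $X^0=\{(-\frac12,0),(0,0)\}$. The objectives are strongly convex, $\mathcal P=[-1,1]\times\{0\}$, and $\Lambda(s,0)=3+s/2$. Condition (T) holds: the directions $(\pm1,-1)$ leave $\Omega$, and the directions $(\pm1,1)$ increase both objectives. Since $f_1-f_2=2s$, the map $F$ preserves dimension on $\mathcal P$.

For $S,K>0$, running Algorithm 1 on $(SF,Kg)$ produces the same lists as running it on $(F,g)$ with parameters

$$
K^2\tau_0/S,\qquad K\bar\mu/S,\qquad\varepsilon_k/S \tag{15}
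$$

in place of $\tau_0,\bar\mu,\varepsilon_k$. Indeed, if all multipliers are multiplied by $K/S$ and all penalties by $K^2/S$, then $L_k$ is divided by $S$ and $V^k$ by $K$. Choosing first $S$ and then $K$, we can thus make $\varepsilon_0$ small, make $\bar\mu\ge4$, and give $\tau_0$ any sufficiently large value.

### 5.1. Confinement of the lists

**Lemma 5.1.** *Let $\Sigma=\sum_kN_k\rho^{-k}<\infty$, $\varepsilon_0\le\eta\le1/32$ and $\bar\mu\ge4$. If $\tau_0$ is large enough in terms of $\rho,\eta,\Sigma$, then Algorithm 1 behaves as follows on (14).*

*(a) Every list consists of left points, with $|s+\frac12|\le\eta$, and right points, with $|s|\le\eta$. Both kinds are present, children have the kind of their parent, and neither kind dominates the other.*

*(b) At iteration $k$, the children of $(s,u)$ for $\{1\}$ and $\{2\}$ have first coordinates $s-\alpha$ and $s+\alpha'$, where $\alpha,\alpha'\le C/\tau_k$ are the Armijo steps. The child for $M$ has first coordinate $s$. The constant $C$ depends only on $\rho$.*

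*(c) Every child $(s,u)$ at iteration $k$ satisfies $|\mu^k-\tau_ku-3-s/2|\le2\eta$.*

*(d) For all $k\ge1$, we have $|\mu^k-3|\le3\eta$ and $\tau_{k+1}=\rho\tau_k$.*

**Proof.** In this proof constants depend only on $\rho$. Write $L_{k,j}=\frac12(s\pm1)^2+R$, where $R=q+P_k$. If $|s|\le1$, $\mu^k\le4$ and $\tau_k\ge1$, then

$$
\tfrac52|u|-18/\tau_k\le R\le4|u|+\tau_ku^2. \tag{16}
$$

The upper bound follows from $P_k\le-\mu^ku+\tau_ku^2/2$. For the lower bound, take $\ell=0$ and $\ell=6$ in the identity
$$P_k=\max_{\ell\ge0}\{-\ell u-(\ell-\mu^k)^2/(2\tau_k)\}.$$

We first examine one parent, assuming

$$
|s|\le3/4,\qquad|u|\le4\rho/\tau_k,\qquad\mu^k\le4. \tag{17}
$$

The partial derivatives in $s$ are $s\pm1+u/2$. So the directions for $\{1\}$ and $\{2\}$ have the forms $(-1,\pm1)$ and $(1,\pm1)$. By (16), for $\alpha\le1/4$,
$$L_{k,j}(x+\alpha d)-L_{k,j}(x)\ge-2\alpha+\tfrac52\alpha-C/\tau_k.$$
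The left-hand side is positive at $\alpha=3C/\tau_k$, and by convexity at all larger $\alpha$. Thus the accepted steps are $O(1/\tau_k)$, and $R\le C/\tau_k$ after them.

Next consider common descent. At a point with $|s+u/2|<1$,
$$\max_j\nabla L_{k,j}^Td=(s+u/2)d_s+|d_s|+R_ud_u,\qquad R_u=u+3+s/2-\lambda^k.$$
Hence $\theta_k^M=-|R_u|$, and if $R_u\ne0$ the unique optimal direction is $(0,-\operatorname{sign}R_u)$. A common descent step therefore keeps $s$ fixed and lowers $R$. By (16), the bound $|u|\le C/\tau_k$ persists through all these steps, and so does $|s+u/2|<1$. This proves (b) for the parent considered.

At termination, $|R_u|\le\varepsilon_k\le\eta$ and $|u|\le\eta$, which gives (c). In particular, every child has $\lambda^k\in[2,4]$ and $|u|\le4/\tau_k\le4\rho/\tau_{k+1}$. So the last two conditions in (17) are preserved.

We now argue by induction over iterations and sweeps. If (d) holds before iteration $k$, then $\tau_l\ge\tau_0\rho^{l-1}$ for $l\le k$. Through iteration $k$, the coordinate $s$ changes along any line of descent by at most
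$$\sum_{l\le k}CN_l/\tau_l\le C\rho\Sigma/\tau_0\le\eta.$$
This preserves the first condition in (17). Since $|R|\le C/\tau_k$ at all points involved, left and right points cannot dominate each other. Both kinds survive, which proves (a).

Finally, let $k\ge1$. Statements (a) and (c) at iteration $k-1$ give $|\mu^k-3|\le3\eta$. Any left point of $X^{k+1}$ satisfies
$$0<\mu^k-\tau_ku\le\tfrac{11}4+3\eta<3-3\eta\le\mu^k.$$
So $u>0$ and (6) holds. This proves (d). □

**Proposition 5.2.** *Fix the parameters of Algorithm 1, with trial steps satisfying (13). Then $X^\infty=\mathcal P$ for every problem satisfying Assumption 2.1 and every starting list if and only if*
$$\sum_kN_k\rho^{-k}=\infty.$$
*If the series converges, recovery fails on a rescaling of (14), whatever the trial steps.*

**Proof.** Sufficiency is Proposition 4.9. If the series converges, rescale (14) by (15) so that Lemma 5.1 applies. Then $X^\infty$ contains no point with $s>1/32$. □

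### 5.2. The exact dimension

**Proposition 5.3.** *Fix the parameters of FRONT-ALAMO.*

*(a) If $\rho>1+2/\delta$, there is a rescaling of (14) on which $\dim_HF(X^\infty)=\log3/\log\rho$.*

*(b) If $\rho\in\{2,3\}$ and $\delta=1/\rho$, there is a rescaling of (14) on which $F(X^\infty)$ contains an arc.*

**Proof.** Let $\kappa=2(1-\beta)$. We take $\eta$ small in terms of $\rho,\beta,\delta$, and rescale so that Lemma 5.1 applies and $\tau_0\ge\max\{1/\eta,3/\alpha_0\}$. Constants in $O(\eta)$ depend only on $\rho$.

Let $k\ge2$. By Lemma 5.1(c) and (d), right points of $X^k$ and their children satisfy $\tau_ku=O(\eta)$. At these points $\lambda^k=3+O(\eta)$, $R_u=O(\eta)$, and
$$R=\tfrac12(1+\tau_k)u^2+(3+s/2-\mu^k)u=O(\eta)/\tau_k.$$
Near $s=0$, the functions $\frac12(s\pm1)^2$ have slopes close to $1$ and $-1$. So for two such points,

$$
L_k(s',u')\le L_k(s,u)\quad\Longrightarrow\quad|s'-s|=O(\eta)/\tau_k. \tag{18}
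$$

Consider the search for $I=\{j\}$ from a right point. The convex function $\alpha\mapsto L_{k,j}(x+\alpha d)$ has initial slope $-1+O(\eta)$. For $\tau_k\alpha\le5/2$ it is quadratic, with second derivative $\tau_k+1$ or $\tau_k+3$. The Armijo inequality therefore holds exactly on an interval $[0,\bar\alpha]$, where

$$
\bar\alpha=(\kappa+O(\eta))/\tau_k<\alpha_0. \tag{19}
$$

The accepted step lies in $(\delta\bar\alpha,\bar\alpha]$.

We now assign three *successors* in $X^{k+1}$ to each right point $x\in X^k$. First choose a point $\hat x$ that survives step 1 and satisfies $L_k(\hat x)\le L_k(x)$. Then, for each of its three children $z$, choose $y\in X^{k+1}$ with $L_k(y)\le L_k(z)$. By (18) and (19), the successors have first coordinates $s+\xi_\omega/\tau_k$, for $\omega\in\{-1,0,1\}$, with
$$\xi_0=O(\eta),\qquad\delta\kappa-O(\eta)\le\omega\xi_\omega\le\kappa+O(\eta)\quad(\omega=\pm1).$$
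Starting from a right point of $X^2$, this defines an infinite ternary tree. Each branch converges to a point of $X^\infty$.

(a) Two branches that split at iteration $k$ are then at least $(\delta\kappa-O(\eta))/\tau_k$ apart in $s$. Afterwards, each moves by at most $(\kappa+O(\eta))/((\rho-1)\tau_k)$. Their limits are thus separated by at least
$$\frac{\kappa\big(\delta-\frac2{\rho-1}\big)-O(\eta)}{\tau_k}\ge c\rho^{-k}.$$
Choose successors independently and uniformly at random. The law of the limit point gives mass $O(3^{-k})$ to every set of diameter less than $c\rho^{-k}$. Hence $\dim_HX^\infty\ge\log3/\log\rho$.

Conversely, by Lemma 5.1(b) and (d), $X^\infty$ is covered by $|X^k|\le2\cdot3^k$ intervals of length $O(\rho^{-k})$. This gives the opposite inequality.

(b) Choose the rescaling so that $h_0=\kappa/(\sqrt\rho\,\tau_0)$ is one of the steps $\alpha_0\delta^l$. Then so is $h_k=\kappa/(\sqrt\rho\,\tau_k)$ for every $k$. For $k\ge2$, (19) gives $h_k<\bar\alpha<\rho h_k$, so both partial steps from a right point equal $h_k$.

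For $k=0,1$, the initial slope at a right point is at most $-1+O(\eta)$, and the derivative along $d$ is $(\tau_k+3)$-Lipschitz. So $h_k$ is acceptable, and the accepted step is an integer multiple of $h_k$.

It follows that at iteration $k$ all right points and their children have $s\in h_k\mathbb Z$. The differences in (18) are smaller than $h_k$, so they vanish. The successors therefore have first coordinates exactly $s+\omega h_k$. For $\rho\le3$, the sums $\sum_{k\ge2}\omega_kh_k$ with $\omega_k\in\{-1,0,1\}$ fill an interval. □

**Remark 5.1.** For every $\rho>3$, part (a) applies when $\delta$ is close enough to $1$. By part (b), the value $3$ is the exact threshold for the zero-length conclusion. Both settings of Cocchi et al. (2021), who take $\delta=1/2$, are covered: $\rho=10$ gives dimension $\log3/\log10$, and $\rho=2$ gives a limit containing an arc. By Lemma 5.1, most of the front is missed in both cases.

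## 6. Conclusions

We studied which part of the Pareto front FRONT-ALAMO reaches on smooth, strongly convex problems with a Slater-type condition. The lists always converge. When the multipliers are unique, lie below the safeguard and take infinitely many values on the limit, sharing them forces geometric growth of the penalty parameter. Under transversality and with accurate subproblem solutions, a bi-objective limit front then has dimension at most $\log3/\log\rho$, and this bound is sharp. Repeating the sweep with trial steps as in (13) guarantees the whole Pareto set exactly when $\sum_kN_k\rho^{-k}$ diverges.

These results are asymptotic, and they are compatible with good approximations at a fixed resolution. The dimension bound relies on vertex solutions of (4) and on Assumption 4.2. We have not determined the dimension for Euclidean steepest descent directions, or when long steps into the feasible region remain possible.

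## References

Birgin, E.G., Martínez, J.M., 2014. Practical Augmented Lagrangian Methods for Constrained Optimization. SIAM.

Cocchi, G., Lapucci, M., 2020. An augmented Lagrangian algorithm for multi-objective optimization. Comput. Optim. Appl. 77 (1), 29–56.

Cocchi, G., Lapucci, M., Mansueto, P., 2021. Pareto front approximation through a multi-objective augmented Lagrangian method. EURO J. Comput. Optim. 9, 100008.

Cocchi, G., Liuzzi, G., Lucidi, S., Sciandrone, M., 2020. On the convergence of steepest descent methods for multiobjective optimization. Comput. Optim. Appl. 77 (1), 1–27.

Cristofari, A., De Santis, M., Lucidi, S., Liuzzi, G., 2025. Worst-case complexity of high-order algorithms for Pareto-front reconstruction. arXiv:2506.11929.

Custódio, A.L., Madeira, J.F.A., Vaz, A.I.F., Vicente, L.N., 2011. Direct multisearch for multiobjective optimization. SIAM J. Optim. 21 (3), 1109–1140.

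Dellnitz, M., Schütze, O., Hestermeyer, T., 2005. Covering Pareto sets by multilevel subdivision techniques. J. Optim. Theory Appl. 124 (1), 113–136.

Demyanov, V.F., Malozemov, V.N., 1974. Introduction to Minimax. Wiley.

Falconer, K., 2003. Fractal Geometry: Mathematical Foundations and Applications, second ed. Wiley.

Fliege, J., Svaiter, B.F., 2000. Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. 51 (3), 479–494.

Fliege, J., Vaz, A.I.F., 2016. A method for constrained multiobjective optimization based on SQP techniques. SIAM J. Optim. 26 (4), 2091–2119.

Hoffman, A.J., 1952. On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. 49 (4), 263–265.

Lapucci, M., Mansueto, P., 2023. Improved front steepest descent for multi-objective optimization. Oper. Res. Lett. 51 (3), 242–247.

Lapucci, M., Mansueto, P., Pucci, D., 2024. Effective front-descent algorithms with convergence guarantees. arXiv:2405.08450.

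Liu, K., Absil, P.-A., Chen, J., 2026. MPFA: a Pareto front approximation method for Riemannian bi-objective optimization. arXiv:2609.09857.

Mansueto, P., 2025. A nonmonotone front descent method for bound-constrained multi-objective optimization. arXiv:2509.02409.

Pascoletti, A., Serafini, P., 1984. Scalarizing vector optimization problems. J. Optim. Theory Appl. 42 (4), 499–524.

Rockafellar, R.T., 1970. Convex Analysis. Princeton University Press.
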